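\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}

\title{A Linear-Time Approximation Scheme for Batch Sensor Scheduling:\\ Complexity, Algorithms, and Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear system with $n$ states, and choose $r_k$ out of $m$ sensors at each of $K$ measurement times so as to minimize the log-determinant of the error covariance of the whole trajectory. Tzoumas, Jadbabaie and Pappas gave an algorithm, quadratic in $K$, whose distance from the optimal value is at most $1/2$ of the range of the objective. General submodular maximization lowers this factor to $1/e$. We show that the factor can be any $\eps\in(0,1/2]$, with a deterministic algorithm that uses $(n/\eps)^{O(n^2)}\,mK$ arithmetic operations. In particular: 1) for every fixed state dimension, the problem has a fully polynomial approximation scheme that is linear in both the horizon and the number of sensors, with no condition on stability, conditioning, sensor dimensions or budgets; 2) under the Exponential Time Hypothesis, the exponent $n^2$ of $1/\eps$ is optimal up to a constant factor, and a factor $2^{\Omega(n^2)}$ is needed even for a small constant $\eps$. The algorithm rests on two properties of the error metric: a) any family of partial schedules has a small subfamily that nearly preserves its best marginal gain, whatever the rest of the schedule is; b) replacing many disjoint parts of a schedule in this way costs the same relative error as replacing one.
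\end{abstract}

\section{Introduction}

Target tracking and robot navigation often require an estimate of an entire trajectory from sensors that share a channel or a power supply. Three features are common in these tasks:
\begin{itemize}
\item the state has few coordinates, whereas the sensors and measurement times are many;
\item only some of the sensors can be active at once;
\item the value of a measurement depends on the measurements taken both before and after it.
\end{itemize}
Tzoumas, Jadbabaie and Pappas \cite{TJP} studied the resulting problem:

\paragraph{Problem 1 (informal).} \emph{Given a linear system with $n$ states and $m$ sensors, activate at most $r_k$ sensors at each time $t_k$, $k=1,\dots,K$, so that the error covariance of the best linear estimate of $(x(t_1),\dots,x(t_K))$ has the smallest log-determinant.}

\medskip
Call the \emph{gap} of a schedule its distance from the best value, divided by the distance of the worst value from the best. The main theorem of \cite{TJP} attains gap $1/2$, with stated time complexity $O(n^{2.4}K\sum_k r_k^2)$. Its approximation guarantee uses only that the metric is monotone and supermodular. The dynamics serve to evaluate the metric quickly. This leads to:

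\paragraph{Question 1.} \emph{Can the dynamics be used to make the gap arbitrarily small, in time linear in $m$ and $K$? If so, what is the necessary cost in $n$?}

\paragraph{Literature review on submodular and determinant maximization.}
Problem 1 is a case of monotone submodular maximization over a partition matroid. Hence gap $1/e$ is attainable with randomization \cite{CCPV}, and gap $1/e+\eps$ deterministically \cite{BF1} or with a nearly linear number of evaluations \cite{EN,GKSS}. The guarantee improves under bounded curvature \cite{SVW}, but the curvature of Problem 1 can approach one even for $n=1$. Recent algorithms for determinant maximization under partition constraints \cite{SV,BX} treat rank-one terms. Their error in the log-determinant is proportional to the dimension, here $nK$, or to the number of selected vectors. Brown, Laddha and Singh \cite{BLS} give a randomized approximation scheme for vectors of constant dimension $d$, in time polynomial of degree $O(d\log d/\eps^2)$. For Problem 1, $d=nK$, so this time is exponential in the horizon.

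\paragraph{Literature review on dynamic programming.}
Vitus et al.\ \cite{Vitus} and Atanasov et al.\ \cite{ALDP} prune the tree of Kalman filter covariances. Their guarantees concern filtering objectives and depend on the size of the covariances and of the process noise. Maximum-entropy sampling with a scalar tridiagonal matrix is solvable exactly; see \cite{FL}. The closest result to ours is by Mahalanabis and \v{S}tefankovi\v{c} \cite{MS}. They give an approximation scheme for selecting variables in a Gaussian Markov random field of bounded treewidth, under mean square error. For general fields, its running time is polynomial in the condition number. To our knowledge, none of these works gives an approximation scheme for Problem 1.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove that Problem 1 is NP-hard already for $n=2$. We also give a reduction for the threshold $1/e$ at unbounded $n$, which was asserted in \cite{TJP}.
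\item We answer the first part of Question 1 positively (Theorem \ref{th:main}, our main result): gap $\eps$ is attainable with $(n/\eps)^{O(n^2)}mK$ operations. As a complement for large $n$, we attain the known gap $1/e+\eps$ deterministically in time polynomial in $n$ and linear in $K$.
\item We answer the second part under the Exponential Time Hypothesis. The exponent of $1/\eps$ must be $\Omega(n^2)$. For small constant $\eps$, our dependence on $n$ is optimal up to a factor $\log n$ in the exponent.
\end{enumerate}

\paragraph{Our technical contributions.}
\emph{a) Pruning with relative error.} The exponential of the marginal gain of a partial schedule is a low-degree polynomial in $O(n^2)$ parameters. We use this to keep $(n/\delta)^{O(n^2)}$ partial schedules that preserve the best marginal gain up to a factor $1-\delta$, however large or small that gain is. No covariance is rounded to a grid, so no condition number appears.

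\emph{b) Errors that do not accumulate along the horizon.} Submodularity shows that pruning all blocks of a partition loses a single factor $1-\delta$. It also lets us track budgets approximately and restore them later. These two facts make the running time linear.

The tools behind these steps are known. Barycentric spanners are due to Awerbuch and Kleinberg \cite{AK}. Taking powers to turn a dimension factor into a factor near one appears in \cite{Barvinok,BBCL}. Merging and reducing along a tree, with accuracy depending on the level, is standard for coresets \cite{AHV}; see \cite{IMOR} for coresets for determinants. Associative summaries of time intervals are used in parallel smoothing \cite{SG}.

Section \ref{sec:form} states the problem, Section \ref{sec:main} the results, and Section \ref{sec:future} open questions. The proofs are in the appendices.\footnote{\emph{Notation.} We write $[p]=\{1,\dots,p\}$ and $[a,b]=\{a,\dots,b\}$. Logarithms are natural unless a base is shown. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\succeq$ is the semidefinite order.}

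\section{Problem Formulation}\label{sec:form}

We describe the system at its measurement times, and write $x_k=x(t_k)\in\mathbb{R}^n$.

\paragraph{System Model.} \emph{For known matrices $\Phi_k$ and known inputs $u_k$,}
\begin{equation}\label{eq:sys}
x_{k+1}=\Phi_kx_k+u_k+w_k,\qquad k\in[K-1].
\end{equation}

\paragraph{Measurement Model.} \emph{If sensor $i\in[m]$ is active at $t_k$, it reports $y_{ki}=C_ix_k+v_{ki}$, where $C_i\in\mathbb{R}^{d_i\times n}$.}

\begin{assumption}\label{ass}
The vectors $x_1$, $w_k$ and $v_{ki}$ are pairwise uncorrelated. Their covariances $W_0$, $W_k$ and $V_{ki}$, respectively, are positive definite.
\end{assumption}

\begin{remark}
Sampling the continuous or discrete time systems of \cite{TJP}, time-invariant or not, gives \eqref{eq:sys}. Definiteness of all the $W_k$ is equivalent to invertibility of the covariance of $x_{1:K}=(x_1,\dots,x_K)$. This is also used in \cite{TJP}, and without it the objective is identically $-\infty$. We need no rank condition on $\Phi_k$.
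\end{remark}

\paragraph{Sensor Scheduling Model.} \emph{A schedule is a subset $S$ of $E=[K]\times[m]$. Given integers $1\le r_k\le m$, it is feasible if $|S\cap E_k|\le r_k$ for all $k$, where $E_k=\{k\}\times[m]$.}

\paragraph{Problem 1.} \emph{Minimize $\log\det\Sigma(S)$ over feasible $S$, where $\Sigma(S)$ is the error covariance of the minimum variance linear estimator of $x_{1:K}$ from $(y_{ki})_{(k,i)\in S}$.}

\paragraph{Notation.} Let $OPT$ be the optimal value, and $MAX=\log\det\Sigma(\emptyset)$ the worst value. A schedule $S$ \emph{has gap at most $\eps$} if
\begin{equation}\label{eq:gap}
\log\det\Sigma(S)-OPT\le\eps\,(MAX-OPT).
\end{equation}
Let $\Lambda$ be the inverse covariance of $x_{1:K}$, and let $M_{ki}=C_i^\top V_{ki}^{-1}C_i$. The information form of the estimator \cite[Lemma 1]{TJP} is
\begin{equation}\label{eq:H}
H(S)\equiv\Sigma(S)^{-1}=\Lambda+\operatorname{blockdiag}\Big(\sum_{i:(k,i)\in S}M_{ki}\Big)_{k\in[K]} .
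\end{equation}
The matrix $\Lambda$ is block tridiagonal, with $\Lambda_{k+1,k}=-W_k^{-1}\Phi_k$ and $\Lambda_{kk}=W_{k-1}^{-1}+\Phi_k^\top W_k^{-1}\Phi_k$. The last term is absent for $k=K$.

\begin{remark}
We take the nonzero blocks of $\Lambda$ and the matrices $M_{ki}$ as the input. Forming them costs $O(n^3)$ operations per time and $O((n+d_i)^3)$ per pair $(k,i)$. As in \cite{TJP}, time complexity counts arithmetic operations. Hardness statements refer to rational inputs, whose binary length we denote by $L$.
\end{remark}

\section{Main Results}\label{sec:main}

Section \ref{sec:hard} identifies what polynomial time can achieve. Section \ref{sec:alg} gives the algorithms, and Section \ref{sec:lim} gives lower bounds on the running time.

\subsection{Computational Complexity of Batch Sensor Scheduling}\label{sec:hard}

\begin{theorem}\label{th:np}
The following hold even for $K=1$.
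\begin{enumerate}
\item Problem 1 is NP-hard for every fixed $n\ge2$.
\item If $n$ is part of the input, it is NP-hard to attain gap $\eps$ for any constant $\eps<1/e$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:np}. Thus, unless $\mathrm{P}=\mathrm{NP}$, an efficient algorithm must approximate even for small systems, and a constant gap below $1/e$ requires superpolynomial dependence on $n$.

\subsection{Algorithms for Batch Sensor Scheduling}\label{sec:alg}

Algorithm \ref{alg:main} keeps short lists of partial schedules, and uses Algorithm \ref{alg:prune} to shorten them. It needs the following notions.

\paragraph{Summaries.} The \emph{interior} of a time interval $[a,b]$ consists of the times $k$ with $a<k<b$. For $S\subseteq[a,b]\times[m]$, take the principal submatrix of $H(S)$ on $[a,b]$. Let $\omega(S)$ be the determinant of its interior part, equal to $1$ if the interior is empty. Let $J(S)$ be the Schur complement left after eliminating the interior; it has order at most $2n$. The \emph{summary} $z(S)\in\mathbb{R}^N$, where $N=2n^2+n+1$, lists $\omega(S)$ and the upper triangle of $J(S)$, padded with zeros. The interval will be clear from the context.

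\paragraph{Blocks.} The \emph{level-$j$ blocks} of $[p]$ are the nonempty sets $[(s-1)2^j+1,\,s2^j]\cap[p]$, $s\ge1$. For $j\ge1$, each is the union of one or two blocks of level $j-1$, its children. The \emph{merged list} of a block consists of all unions of one set from the list of each child.

\begin{alg}[Approximation scheme for Problem 1]\label{alg:main}
Given $\eps$, set $q=\lceil3/\eps\rceil$, $\eta=1/q$, and $\delta_j=\eta/((j+1)(j+2))$ for $j\ge0$.
\begin{enumerate}
\item \emph{Combine sensors.} Do the following for each $k$, using summaries on $[k,k]$. Give the block $\{i\}$ of $[m]$ the list $\{\emptyset,\{(k,i)\}\}$. For $j=1,\dots,\lceil\log_2m\rceil$ and each level-$j$ block, divide its merged list into classes by the value of $\lfloor\log_{1+\delta_j}|S|\rfloor$, with $\emptyset$ in a class of its own. Prune each class with accuracy $\delta_j$. The survivors form the list of the block.
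\item \emph{Restore budgets.} For each $k$, delete the sets larger than $(1+\eta)r_k$ from the list of $[m]$, and prune the rest with accuracy $\delta_0$. For each survivor $S$ with $|S|>r_k$, choose disjoint subsets $A_1,\dots,A_q$ of $S$ of size $|S|-r_k$, and replace $S$ by the sets $S\setminus A_1,\dots,S\setminus A_q$. The result is the list of the block $\{k\}$ of $[K]$.
\item \emph{Combine times.} For $j=1,\dots,\lceil\log_2K\rceil$ and each level-$j$ block of $[K]$, obtain its list by pruning its merged list with accuracy $\delta_j$, using summaries on that block.
\item Return the set in the list of $[K]$ with the largest $\det H(S)=\omega(S)\det J(S)$.
\end{enumerate}
\end{alg}

\begin{alg}[Pruning a list with accuracy $\delta$]\label{alg:prune}
Set $\Delta=2n+1$ and $\tau=\lceil4N^2\Delta/\delta^2\rceil$.
\begin{enumerate}
\item For each listed $S$, form the vector $\psi(S)$ of all monomials of degree at most $\Delta\tau$ in $z(S)$.
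\item Select a basis of their span greedily, each time adding a vector farthest from the span of those already selected.
\item While some $\psi(S)$ has a coefficient of absolute value greater than $2$ in the basis, substitute it for the corresponding basis vector.
\item Return the sets that index the basis.
\end{enumerate}
\end{alg}

\begin{theorem}\label{th:main}
For every instance of Problem 1 and every $\eps\in(0,1/2]$:
\begin{enumerate}
\item \emph{Approximation performance.} Algorithm \ref{alg:main} returns a feasible schedule $S$ with
\[
\log\det\Sigma(S)-OPT\le\eps\,(MAX-OPT).
\]
\item \emph{Time complexity.} It uses $(n/\eps)^{O(n^2)}\,mK$ arithmetic operations and comparisons. On rational inputs, its bit complexity is $(n/\eps)^{O(n^2)}L^{O(1)}$. All implied constants are absolute.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}.

\begin{remark}[Comparison with existing guarantees]
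For fixed $n$ and $\eps$, Theorem \ref{th:main} improves both parts of \cite[Theorem 2]{TJP}. The gap falls from $1/2$ to $\eps$, which passes the value $1/e$ of \cite{CCPV}, and the time becomes linear in the number of input matrices. For fixed $\eps$, the time remains $(mK)^{1+o(1)}$ whenever $n^2\log(2n)=o(\log(mK))$. The constant factors are large, and we make no claim of practical speed.
\end{remark}

For large $n$, Theorem \ref{th:np} leaves $1/e$ as the best constant gap. It too can be approached in time linear in the horizon.

\begin{proposition}\label{prop:poly}
For every $\eps\in(0,1/2]$, a deterministic algorithm finds a feasible schedule with gap at most $1/e+\eps$, using $2^{O(1/\eps^2)}\,n^{2.4}\,m\sum_kr_k$ arithmetic operations, comparisons and logarithms.
\end{proposition}

\begin{remark}[Origin of Proposition \ref{prop:poly}]
The gap in this proposition is known \cite{BF1}; its purpose here is the running time. The algorithm, given in Appendix \ref{app:poly}, arranges the extended multilinear extension and splitting method of Buchbinder and Feldman \cite{BF2} into sweeps over time. The sweeps resemble the tabular greedy method of \cite{SGK}.
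\end{remark}

\subsection{Limits on Approximation Schemes for Batch Sensor Scheduling}\label{sec:lim}

We use the Exponential Time Hypothesis (ETH) in the form given by the sparsification lemma \cite{IPZ}: \emph{there is $\gamma>0$ such that no deterministic algorithm decides satisfiability of 3-CNF formulas with $\mu$ clauses in time $O(2^{\gamma\mu})$.}

\begin{theorem}\label{th:eth}
Under ETH, the following hold for deterministic algorithms, even for $K=1$.
\begin{enumerate}
\item \emph{Fixed dimension.} There is an absolute constant $c>0$ such that, for every fixed $n\ge2$, no algorithm attains gap $\eps$ for all $\eps>0$ in time $\operatorname{poly}(L)\,\eps^{-cn^2}$. The polynomial may depend on $n$.
\item \emph{Fixed accuracy.} For every $a\ge1$ there are $\eps,c>0$ such that no algorithm attains gap $\eps$ in time $O(2^{cn^2}L^a)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:eth}. By Theorem \ref{th:main} and Part 1, the best exponent of $1/\eps$ is $\Theta(n^2)$. Part 2 shows that the factor $2^{O(n^2\log n)}$ at small constant accuracy cannot be reduced to $2^{o(n^2)}$. By comparison, maximum coverage on $n$ elements, which underlies the threshold $1/e$, is solved exactly by dynamic programming over $2^n$ subsets.

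\section{Future Work}\label{sec:future}

For constant $\eps$, a factor $\log n$ separates the exponents in Theorems \ref{th:main} and \ref{th:eth}. We do not know whether time $(1/\eps)^{O(n^2)}mK$ is possible. It is also open whether a comparable scheme exists for the trace of the error covariance. The trace is a ratio of polynomials and is not supermodular in general, so neither of our two technical steps applies directly.

\appendix

\section{Closed Formulas for the Marginal Gain}\label{app:formulas}

\paragraph{Notation.} Let $f(S)=\log\det H(S)-\log\det\Lambda$ and $f(S\mid T)=f(S\cup T)-f(T)$. Let $f^*=MAX-OPT$ be the largest feasible value of $f$. Then \eqref{eq:gap} is equivalent to $f(S)\ge(1-\eps)f^*$.

\medskip
Adding a pair $e\notin T$ adds a matrix $U\succeq0$ to $H(T)$, so that $f(e\mid T)=\log\det(I+U^{1/2}H(T)^{-1}U^{1/2})$. This is nonnegative, and non-increasing in $T$. Hence, as shown in \cite{TJP}, $f$ is monotone and submodular:
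\begin{equation}\label{eq:sub}
f(\emptyset)=0,\qquad 0\le f(S\mid T')\le f(S\mid T)\quad\text{whenever }T\subseteq T'.
\end{equation}

\begin{lemma}\label{lem:poly}
Fix $[a,b]$, and a set $T\subseteq E$ with no pair at an interior time of $[a,b]$. There is a polynomial $P_T$ of degree at most $2n+1$ such that every $S\subseteq[a,b]\times[m]$ disjoint from $T$ satisfies
\[
P_T(z(S))=e^{f(S\mid T)}-1\ge0 .
\]
\end{lemma}

\begin{proof}
The interior part of $H(S\cup T)$ equals that of $H(S)$, and has determinant $\omega(S)$. By tridiagonality, it is coupled only to the times $a$ and $b$. Eliminating it therefore leaves $Y_T+\bar J(S)$. Here $\bar J(S)$ is $J(S)$ on the times $\{a,b\}$ and zero elsewhere. The matrix $Y_T$ is obtained by restricting $H(T)$ to the non-interior times and subtracting the part of $\Lambda$ on $\{a,b\}\times\{a,b\}$, so it does not depend on $S$. Thus
\[
e^{f(S\mid T)}-1=\frac{\omega(S)\det(Y_T+\bar J(S))}{\det H(T)}-1 .
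\]
At most $2n$ rows of the determinant involve $J(S)$, which gives the degree bound. Nonnegativity follows from \eqref{eq:sub}.
\end{proof}

\begin{lemma}\label{lem:merge}
Each union formed in a merged list of Algorithm \ref{alg:main} has a summary computable from those of its parts in $O(n^3)$ operations.
\end{lemma}

\begin{proof}
For disjoint $S,S'$ at one time $k$, we have $\omega=1$ and $J(S\cup S')=J(S)+J(S')-\Lambda_{kk}$.

Now let $S$ and $S'$ belong to $[a,b]$ and $[b+1,c]$. Eliminate the interiors of these two intervals from the submatrix of $H(S\cup S')$ on $[a,c]$. The remaining matrix has order at most $4n$. Its diagonal parts are $J(S)$ and $J(S')$, coupled only by $\Lambda_{b,b+1}$ and its transpose. Next eliminate the times in $\{b,b+1\}\setminus\{a,c\}$. Since successive Schur complements compose, the result is $J(S\cup S')$. Moreover, $\omega(S\cup S')$ is $\omega(S)\omega(S')$ times the determinant of the part eliminated last.
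\end{proof}

\section{Proof of Theorem \ref{th:np}}\label{app:np}

For $K=1$, any $\Lambda\succ0$ and $M_i\succ0$ can be realized: take $W_0=\Lambda^{-1}$, $C_i=I$ and $V_{1i}=M_i^{-1}$. By monotonicity, we may pad a schedule until it uses its whole budget.

We have $\log(1+y)\le y-y^2/4$ for $|y|\le1/2$. Applying this to eigenvalues shows that a symmetric $n\times n$ matrix $Z$ with zero trace and $\|Z\|\le\theta/2$ satisfies
\begin{equation}\label{eq:frob}
\log\det(\theta I+Z)\le n\log\theta-\frac{\|Z\|_F^2}{4\theta^2}.
\end{equation}
Part 1 of Theorem \ref{th:np} follows from the next lemma.

\begin{lemma}\label{lem:red}
Fix $n\ge2$. From a 3-CNF formula with $\mu$ clauses one can construct in polynomial time an instance with $K=1$ and a number $\eps$ with $1/\eps\le\operatorname{poly}(\mu)\,2^{16\mu/n^2}$, such that satisfiability can be decided in polynomial time from any feasible schedule of gap at most $\eps$.
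\end{lemma}

\begin{proof}
Give each clause two new Boolean variables $s,s'$, and define its residual to be the number of its true literals minus $(1+s+s')$. There are now $p\le5\mu$ variables. Each residual is an affine function of the assignment $\alpha\in\{0,1\}^p$, with integer values of magnitude at most $3$. The formula is satisfiable exactly when some $\alpha$ makes all residuals zero.

Distribute the clauses among the $\binom n2$ positions above the diagonal, with at most $\lambda=\lceil\mu/\binom n2\rceil$ per position. Define a symmetric matrix $Z(\alpha)$ with zero diagonal: a position with residuals $\rho_0,\rho_1,\dots$ holds $\sum_h4^h\rho_h$. This sum vanishes only if all its residuals do, since otherwise the first nonzero residual would be divisible by $4$. Entries have magnitude below $4^\lambda$, so $\|Z(\alpha)\|<\beta/2$ for $\beta=2n4^\lambda$.

Write $Z(\alpha)=Z_0+\sum_i\alpha_iZ_i$. Then $\|Z_0\|<\beta/2$ and $\|Z_i\|<\beta$. Take $2p$ sensors, budget $p$, and
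\[
\Lambda=\beta I+Z_0,\qquad M_i=\beta I+Z_i\quad(i\le p),\qquad M_i=\beta I\quad(i>p).
\]
A schedule of size $p$ has $H=\theta I+Z(\alpha)$, where $\theta=(p+1)\beta$ and $\alpha$ records which of the first $p$ sensors are used. Every $\alpha$ occurs.

If the formula is satisfiable, \eqref{eq:frob} shows that the best value of $\log\det H$ is $n\log\theta$. A schedule with $Z(\alpha)\ne0$ has $\|Z(\alpha)\|_F^2\ge2$, so it loses at least $1/(2\theta^2)$. Also $f^*\le n\log(2p+2)\le2np$. Set $\eps=1/(8np\theta^2)$. Then a padded schedule of gap at most $\eps$ has $Z(\alpha)=0$ if and only if the formula is satisfiable. The bound on $1/\eps$ follows from $\lambda\le4\mu/n^2+1$.
\end{proof}

\begin{proof}[Proof of Part 2 of Theorem \ref{th:np}]
Maximum coverage asks for $r$ of $m$ given subsets of $[n]$ with the largest union. Feige \cite{Feige} proved that approximating it within any constant ratio greater than $1-1/e$ is NP-hard.

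Fix a positive integer $p$ and set $\beta=(m+1)^p$. Take $\Lambda=I$, and let sensor $i$ observe the coordinates in the $i$th subset, with noise covariance $I/\beta$. A coordinate covered $h$ times contributes $\log(1+\beta h)$ to $f$. Hence a schedule $S$ that covers $\operatorname{cov}(S)$ coordinates satisfies
\[
\operatorname{cov}(S)\log\beta\le f(S)\le(1+1/p)\operatorname{cov}(S)\log\beta .
\]
Gap $\eps$ therefore gives coverage ratio $(1-\eps)/(1+1/p)$. If $\eps<1/e$, this exceeds $1-1/e$ for a large enough constant $p$.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{app:main}

We first analyze the pruning of one list, then the pruning of many lists at once, and finally Algorithm \ref{alg:main}.

\subsection{Pruning One List}

\begin{definition}
Let $S\subseteq E'\subseteq E$. A family $\mathcal F$ of subsets of $E'$ \emph{$\delta$-represents $S$ in $E'$} if, for every $T\subseteq E\setminus E'$, some $S'\in\mathcal F$ satisfies $f(S'\mid T)\ge(1-\delta)f(S\mid T)$.
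\end{definition}

\begin{proposition}\label{prop:prune}
Let $0<\delta\le1/2$. Let $E'$ be $[a,b]\times[m]$ or, if $a=b$, any subset of $E_a$. On a list of $s$ subsets of $E'$, Algorithm \ref{alg:prune} returns at most
\[
D(\delta)=\binom{N+\Delta\tau}{N}\le(1+\Delta\tau)^N=(n/\delta)^{O(n^2)}
\]
sets, in $O(sD(\delta)^4)$ operations. The output $\delta$-represents every input set in $E'$.
\end{proposition}

\begin{proof}
Write $D=D(\delta)$, the length of the vectors $\psi(S)$. Let their span have dimension $\rho\le\min(s,D)$, and let $h_1,\dots,h_\rho$ be the distances selected in Step 2. The initial basis has volume $\prod_ih_i$. In the associated Gram--Schmidt orthonormal basis, the $i$th coordinate of every $\psi(S)$ has magnitude at most $h_i$, by the greedy choice. So any $\rho$ of the vectors have volume at most $\rho!\prod_ih_i$.

Each substitution in Step 3 more than doubles the volume, so there are at most $\log_2\rho!\le D^2$ substitutions. Step 2 and each computation of all the coefficients take $O(sD^2)$ operations. Comparing squared distances avoids square roots. This proves the time bound.

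Fix an input set $S$ and a set $T\subseteq E\setminus E'$. Lemma \ref{lem:poly} applies, and $P_T(z(\cdot))^\tau$ is a linear function of $\psi(\cdot)$. At termination, $\psi(S)$ is a combination of at most $D$ output vectors, with coefficients of magnitude at most $2$. Hence the output set $S'$ with the largest value of $P_T$ satisfies
\[
P_T(z(S))^\tau\le2D\,P_T(z(S'))^\tau .
\]
Since $\log(1+y)\le\sqrt y$ for $y\ge0$, the choice of $\tau$ gives
\[
\log(2D)\le\log2+N\sqrt{\Delta\tau}\le2N\sqrt{\Delta\tau}\le\delta\tau .
\]
Thus $P_T(z(S'))\ge e^{-\delta}P_T(z(S))\ge(1-\delta)P_T(z(S))$. By concavity, $\log(1+(1-\delta)y)\ge(1-\delta)\log(1+y)$ for $y\ge0$. Therefore $f(S'\mid T)\ge(1-\delta)f(S\mid T)$.
\end{proof}

\subsection{Pruning Many Lists at Once}

\begin{proposition}\label{prop:many}
Let $E^1,\dots,E^p$ be disjoint subsets of $E$. Suppose that $\mathcal F_v$ $\delta$-represents $S_v$ in $E^v$ for each $v\in[p]$. Then there are $S'_v\in\mathcal F_v$ with
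\[
f(S'_1\cup\dots\cup S'_p)\ge(1-\delta)f(S_1\cup\dots\cup S_p).
\]
\end{proposition}

\begin{proof}
Replace the sets in the order $v=1,\dots,p$. Put $S_{>v}=S_{v+1}\cup\dots\cup S_p$ and $T_v=S'_1\cup\dots\cup S'_{v-1}\cup S_{>v}$. Choose $S'_v\in\mathcal F_v$ with $f(S'_v\mid T_v)\ge(1-\delta)f(S_v\mid T_v)$. By \eqref{eq:sub}, the $v$th replacement lowers the value of the union by
\[
f(S_v\mid T_v)-f(S'_v\mid T_v)\le\delta f(S_v\mid T_v)\le\delta f(S_v\mid S_{>v}).
\]
The right-hand sides telescope to $\delta f(S_1\cup\dots\cup S_p)$.
\end{proof}

\subsection{Analysis of Algorithm \ref{alg:main}}

\begin{proof}[Proof of Part 1 of Theorem \ref{th:main}]
Note that $\delta_0=\eta/2$ and $\sum_{j\ge1}\delta_j=\eta/2$. At each stage, the current lists belong to the parts of a partition of $E$. Call a schedule \emph{available} if it is a union of one set from each current list. At level $0$ of Step 1, every schedule is available, including an optimal one. We follow an available schedule through the steps.

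\emph{Step 1.} Consider level $j$ for all $k$ together. Merging keeps the schedule available. Each of its pieces $S$ is $\delta_j$-represented by the survivors of its own class, by Proposition \ref{prop:prune}. These survivors have size at most $(1+\delta_j)|S|$. By Proposition \ref{prop:many}, we obtain an available schedule that keeps a fraction $1-\delta_j$ of the value, and whose size at each time grows by a factor at most $1+\delta_j$. After the last level, its size at time $k$ is at most $e^{\eta/2}r_k\le(1+\eta)r_k$.

\emph{Step 2.} The deletion therefore removes no piece of the schedule. By the same two propositions, the pruning costs a factor $1-\delta_0$. For a survivor $S$ with $|S|>r_k$, the sets $A_1,\dots,A_q$ exist because $q(|S|-r_k)\le r_k$. For any $T\subseteq E\setminus E_k$, \eqref{eq:sub} gives
\[
\sum_{h=1}^q\big[f(S\mid T)-f(S\setminus A_h\mid T)\big]\le\sum_{h=1}^qf(A_h\mid T\cup A_1\cup\dots\cup A_{h-1})\le f(S\mid T).
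\]
So the sets $S\setminus A_h$ together $\eta$-represent $S$ in $E_k$. Survivors within budget represent themselves. By Proposition \ref{prop:many}, this replacement costs a factor $1-\eta$. From now on, every available schedule is feasible.

\emph{Step 3.} Level $j$ again costs a factor $1-\delta_j$.

The final list thus contains only feasible schedules, and one of them has value at least
\[
(1-\delta_0)(1-\eta)\prod_{j\ge1}(1-\delta_j)^2f^*\ge(1-\tfrac52\eta)f^*\ge(1-\eps)f^* .
\]
Step 4 returns a schedule at least as good.
\end{proof}

\begin{proof}[Proof of Part 2 of Theorem \ref{th:main}]
Store each union by its size, its summary, and pointers to its parts. By Lemma \ref{lem:merge}, forming a union costs $O(n^3)$ operations.

At level $j$ of Step 1, sets have size at most $2^j$. Since $\log(1+\delta_j)\ge\delta_j\log2$, there are at most $2+j/\delta_j$ classes. The class of a set is found by comparing its size with successive powers of $1+\delta_j$. The lists produced in Steps 1, 2 and 3 have lengths at most $(2+j/\delta_j)D(\delta_j)$, $qD(\delta_0)$ and $D(\delta_j)$, respectively. A merged list has length at most the product of its children's lengths. By Proposition \ref{prop:prune}, processing a level-$j$ block therefore costs at most $(n(j+1)/\eps)^{\kappa}$ operations, for an integer $\kappa=O(n^2)$.

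The same bound, with $j=\lceil\log_2m\rceil$, covers the deletion and pruning in Step 2 at one time $k$. The rest of Step 2 writes out at most $qD(\delta_0)$ sets per time and computes their summaries, at cost $O(mn^2)$ each. Step 4 computes at most $qD(\delta_0)$ determinants if $K=1$, and otherwise costs no more than the bound for the top block. Writing out its answer costs $O(mK)$.

For $j\le\lceil\log_2p\rceil$, the set $[p]$ has at most $2p/2^j$ blocks of level $j$. So all blocks together cost
\[
O(mK)\,(n/\eps)^{\kappa}\sum_{j\ge0}2^{-j}(j+1)^{\kappa}.
\]
We have $(j+1)^\kappa\le2^\kappa\kappa!\,e^{(j+1)/2}$ and $\sqrt e<2$. Hence the series is $O((2\kappa)^\kappa)=(2n)^{O(n^2)}$, which proves the operation count.

On rational inputs, each entry of a summary is a minor, or a ratio of minors, of some $H(S)$. It thus has $L^{O(1)}$ bits. At level $j$, Algorithm \ref{alg:prune} forms monomials in these entries and performs exact linear algebra on them. The degrees and dimensions are at most $D(\delta_j)$, so each operation costs $(LD(\delta_j))^{O(1)}$ bit operations. The same summation gives the bit complexity.
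\end{proof}

\section{Proof of Proposition \ref{prop:poly}}\label{app:poly}

\paragraph{Algorithm.} Let $\ell=\lceil2/\eps\rceil$. Give time $k$ exactly $r_k$ \emph{slots}, and order the slots by time. Let $\xi_{jc}$, for $j,c\in[\ell]$, be independent Bernoulli variables of mean $1/\ell$. Slots hold entries $(e,j,c)$, or permanent pairs $e$, where $e\in E$ belongs to the slot's time. Let $R$ be the random set consisting of the permanent pairs and of the pairs $e$ having an entry $(e,j,c)$ with $\xi_{jc}=1$. Let $G=\Ex f(R)$, computed by summing over the $2^{\ell^2}$ outcomes.

Start with empty slots. In sweep $j=1,\dots,\ell$, visit the slots in order, and add to each the entry $(e,j,c)$ that maximizes $G$ over $e$ and $c$. In a final sweep, replace the $\ell$ entries of each slot by the permanent pair that maximizes $G$. Return the permanent pairs, which form a feasible schedule.

\paragraph{Progress in one sweep.} Let $R_j$ and $G_j$ be the values after sweep $j$, and put $\Gamma_j=G_j-G_{j-1}$. Match the slots with the pairs of an optimal schedule $O$ that uses all its budgets. At the slot of $o\in O$, the entry $(o,j,c)$ would add $\Ex[\xi_{jc}f(o\mid R)]$, where the current $R$ is contained in $R_j$. Average over $c$, sum over the slots, and use $\sum_{o\in O}f(o\mid R_j)\ge f^*-f(R_j)$. This gives
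\begin{equation}\label{eq:sweep}
\Gamma_j\ge\frac1\ell\sum_{c=1}^{\ell}\Ex\big[\xi_{jc}(f^*-f(R_j))\big].
\end{equation}

Let $R_j^c$ be $R_j$ with $\xi_{jc}$ set to zero, and let $g_c=f(R_j)-f(R_j^c)\ge0$. Since $R_j^c$ is independent of $\xi_{jc}$, we have $\Ex[\xi_{jc}f(R_j)]\le G_j/\ell+\Ex g_c$. Now build $R_j$ from $R_{j-1}$ by adding the active entries of sweep $j$, one value of $c$ at a time. By \eqref{eq:sub}, the $c$th addition gains at least $g_c$. Hence $\sum_c\Ex g_c\le\Gamma_j$.

Substituting in \eqref{eq:sweep} gives $(\ell+1)\Gamma_j\ge f^*-G_j$, that is, $f^*-G_j\le\frac{\ell+1}{\ell+2}(f^*-G_{j-1})$. Therefore
\[
f^*-G_\ell\le e^{-\ell/(\ell+2)}f^*\le\Big(\frac1e+\frac2{\ell+2}\Big)f^*\le\Big(\frac1e+\eps\Big)f^* .
\]

\paragraph{The final sweep loses nothing.} Let a slot hold $(e_j,j,c_j)$ for $j\in[\ell]$, and let $R$ be the random set after these entries are removed. The gain $f(e_j\mid R)$ is non-increasing in $\xi_{jc_j}$. So the value of $G$ before the removal is at most
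\[
\Ex f(R)+\sum_j\Ex[\xi_{jc_j}f(e_j\mid R)]\le\Ex f(R)+\frac1\ell\sum_j\Ex f(e_j\mid R)\le\max_j\Ex f(R\cup\{e_j\}).
\]
The output thus has value at least $G_\ell$.

\paragraph{Time complexity.} For each outcome of $\xi$, maintain the number of active occurrences of each pair, and the diagonal blocks $H_{kk}$ of $H(R)$. Define $F_1=B_K=0$ and
\[
F_{k+1}=\Lambda_{k+1,k}(H_{kk}-F_k)^{-1}\Lambda_{k,k+1},\qquad B_{k-1}=\Lambda_{k-1,k}(H_{kk}-B_k)^{-1}\Lambda_{k,k-1}.
\]
Block elimination shows that $\log\det H(R)$ equals $\log\det(H_{kk}-F_k-B_k)$ plus terms that do not depend on the choices at time $k$. Compute all $B_k$ at the start of a sweep, and compute $F_k$ on reaching time $k$. The matrix $B_k$ is still valid then, because later times have not yet changed.

Each candidate therefore needs one $n\times n$ determinant per outcome, at cost $O(n^{2.4})$ with fast matrix multiplication. There are $\ell+1$ sweeps, $\sum_kr_k\ge K$ slots, at most $m\ell$ candidates per slot, and $2^{\ell^2}$ outcomes. The stated bound follows. \qed

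\section{Proof of Theorem \ref{th:eth}}\label{app:eth}

\begin{proof}[Proof of Part 1]
By Lemma \ref{lem:red}, such an algorithm would decide satisfiability in time $\operatorname{poly}(\mu)\,2^{16c\mu}$. This contradicts ETH for $c=\gamma/17$.
\end{proof}

For Part 2, we encode $\Theta(\nu^2)$ bits in a $\nu\times\nu$ matrix of small norm, by the Gilbert--Varshamov argument.

\begin{lemma}\label{lem:code}
Let $\lambda\ge1$ be an integer and $\nu=\lceil\sqrt{8(3\lambda+1)}\,\rceil$. In time $2^{O(\lambda)}$ one can find $8^\lambda$ matrices in $\{\pm1\}^{\nu\times\nu}$, each of norm at most $8\sqrt\nu$, any two of which differ in more than $\nu^2/4$ entries.
\end{lemma}

\begin{proof}
The unit sphere of $\mathbb{R}^\nu$ has a $1/4$-net of at most $9^\nu$ points, and $\|X\|\le2\max u^\top Xv$, with $u,v$ ranging over the net \cite[Chapter 4]{Vershynin}. For a uniformly random sign matrix, Hoeffding's inequality and a union bound give $\Pr(\|X\|>8\sqrt\nu)\le81^\nu e^{-8\nu}<1/2$.

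By Hoeffding's inequality again, a Hamming ball of radius $\nu^2/4$ contains at most a fraction $e^{-\nu^2/8}$ of all sign matrices. Greedy selection among the matrices of norm at most $8\sqrt\nu$ therefore finds at least $e^{\nu^2/8}/2\ge8^\lambda$ of them at the required distances. The norm test $64\nu I\succeq X^\top X$ takes polynomial time, so the search takes time $2^{O(\nu^2)}=2^{O(\lambda)}$.
\end{proof}

\begin{proof}[Proof of Part 2]
Let $r\ge2$ be a constant chosen below, and consider a formula with $\mu\ge r$ clauses. Split its clauses into $r$ groups of at most $\lambda=\lceil\mu/r\rceil$ each. Create a sensor $(p,\alpha)$ for each group $p$ and each assignment $\alpha$ of its variables that satisfies its clauses. If a group has no such assignment, the formula is unsatisfiable. Otherwise $r\le m\le r8^\lambda$. Set the budget to $r$.

Take the code of Lemma \ref{lem:code}, and fix one of its words $X_0$. For a word $X$, put
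\[
\widehat X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.
\]
Two groups share at most $3\lambda$ variables. For each pair of groups, assign distinct words to the assignments of their shared variables.

The state has one block of $2\nu$ coordinates for each pair of groups and one for each group, so $n=\nu r(r+1)$. For a sensor $e=(p,\alpha)$, define a block diagonal matrix $Z_e$ as follows:
\begin{itemize}
\item On the block of a pair $\{p,p'\}$, it is $\widehat X$ if $p<p'$ and $-\widehat X$ otherwise. Here $X$ is the word of the restriction of $\alpha$ to the shared variables.
\item On the block of a pair not containing $p$, it is zero.
\item On the block of group $p$, it is $(r-1)\widehat X_0$. On the block of every other group, it is $-\widehat X_0$.
\end{itemize}
Let $\beta=16r\lceil\sqrt\nu\,\rceil$, so that $\|Z_e\|\le\beta/2$. Take $\Lambda=\beta I$ and $M_e=\beta I+Z_e$. A schedule of size $r$ has $H=\theta I+Z$, where $\theta=(r+1)\beta$ and $Z$ is the sum of its matrices $Z_e$. This $Z$ has zero trace and norm at most $\theta/2$. Also $\theta^2\le2^{12}r^4\nu$.

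Call a schedule of size $r$ \emph{consistent} if it has one sensor from each group, and their assignments agree on shared variables. A consistent schedule exists exactly when the formula is satisfiable, and it has $Z=0$. Every other schedule of size $r$ has $\|Z\|_F^2\ge2\nu^2$. Indeed, if it has $h\ne1$ sensors from some group, the block of that group is $r(h-1)\widehat X_0$. Otherwise, the block of some pair is $\widehat X-\widehat X'$ for two distinct words.

Suppose the formula is satisfiable. By \eqref{eq:frob}, $f^*=n\log(r+1)\le2\nu r^3$, and an inconsistent schedule loses at least $2\nu^2/(4\theta^2)\ge2^{-13}\nu/r^4$. With $\eps=2^{-15}r^{-7}$, this loss exceeds $\eps f^*$. So a padded schedule of gap at most $\eps$ is consistent if and only if the formula is satisfiable.

The construction time and the input length are $2^{O(\mu/r)}\operatorname{poly}(\mu)$, and $n^2=O(r^3\mu)$, where both $O(\cdot)$ constants are absolute. An algorithm running in time $O(2^{cn^2}L^a)$ would therefore decide satisfiability in time
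\[
2^{O(cr^3\mu+a\mu/r)}\operatorname{poly}(\mu).
\]
Choose $r$ large in terms of $a$ and $\gamma$, and then $c$ small, so that the exponent is at most $\gamma\mu/2$. This contradicts ETH.
\end{proof}

\end{document}
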